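# Online Network Construction on Trees and Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract** In the online network construction problem, subsets of $n$ vertices arrive one at a time, and edges must be added so that each subset induces a connected subgraph. For uniform edge costs, Angluin, Aspnes and Reyzin [3] showed that the optimal competitive ratio is $\Theta(\log n)$ when the optimal network is known to be a star or a path. They asked for the tight bound for trees and suggested that $O(\log n)$ might be achievable. We show that against an adaptive adversary the answer is $\Theta(\log^2 n/\log\log n)$. The upper bound is attained by a randomized polynomial time algorithm, and also by a deterministic algorithm with no guarantee on its running time. Against an oblivious adversary, the ratio for trees drops to $\Theta(\log n)$. Finally, if the adversary is oblivious and the constraints are known to be satisfiable by a graph of treewidth at most $k$, we satisfy them with $O(k^6 n\log^5 n)$ edges in expectation, however many there are, in time $n^{O(k)}$ per constraint.

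**Keywords** online algorithms · connectivity constraints · trees · treewidth

## 1 Introduction

Suppose that groups of users form over time, and that each group must be able to communicate without relaying messages through outsiders. A network designer learns of the groups one by one and must connect each group before seeing the next. In hindsight, a single spanning tree might have served all of them. How many extra links does the designer build for not knowing that tree?

There are two familiar sources of waste. One is locating the point where a user attaches to a known tree, which is a binary search. The other is identifying a hub among many indistinguishable candidates. Each costs a logarithmic factor. In a general tree they interact, because the binary search must pass through hubs that have not yet been identified.

We determine the cost of this interaction. The two logarithms nearly multiply, but a designer who searches for many hubs at once can save a factor of $\log\log n$, and no more.

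### 1.1 Past Work

Korach and Stern [12] solved the offline problem for trees and showed that the feasible trees are the bases of a matroid. Angluin, Aspnes and Reyzin [3] introduced the online problem. For uniform costs they proved a ratio of $\Theta(\log n)$ for stars and paths and an upper bound of $O(n)$ in general, and they left trees open. The best published bounds that we know for trees against an adaptive adversary are these, $\Omega(\log n)$ and $O(n)$.

Huang, Janardhanan and Reyzin [10] studied a variant in which each constraint comes with an ordering. Jansson, Levcopoulos and Lingas [11] gave bounds in terms of the maximum size of a constraint. The online submodular cover algorithm of Gupta and Levin [9] yields a ratio of $O(\log n\log(nr))$ for $r$ constraints. That guarantee needs an oblivious adversary, and even for a star $r$ can be exponential in $n$. Even and Smorodinsky [8] studied the related problem of hitting connected sets online when the graph is known.

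We borrow several ideas. Our lower bound uses the star adversary of [3] as a subroutine, and our reduction uses their method of repairing a path at the expense of its smaller part. We handle adaptivity by a martingale bound and a union bound, as Ben-Eliezer and Yogev [5] do for sampling; our main work is to find a small enough family for the union bound. The treewidth algorithm combines reweighting in the style of Clarkson [7] and Alon et al. [1] with nested dissection [13].

### 1.2 Preliminaries

In the **Online Uniform Cost Network Construction** problem, the algorithm starts with a set $V$ of $n$ vertices and no edges. In round $i$ it receives a nonempty **constraint** $S_i\subseteq V$ and must add edges until $S_i$ induces a connected subgraph. Its cost is the number of edges added. A graph is **feasible** if every constraint induces a connected subgraph of it, and OPT is the least number of edges in a feasible graph.

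As in [3], we say that the **underlying graph is a tree** if some optimal solution is a spanning tree, so that $\mathrm{OPT}=n-1$. The algorithm knows that such a tree exists. A **subtree** is a nonempty vertex set that induces a connected subgraph of the tree.

An **adaptive** adversary sees all past choices of the algorithm and need not commit to a tree until the end. An **oblivious** adversary fixes the constraints in advance. Logarithms are base 2 unless indicated, and $n$ is assumed to be sufficiently large.

### 1.3 Our Results

In Section 2 we show that when the underlying graph is a tree, the optimal competitive ratio against an adaptive adversary is

$$\Theta\left(\frac{\log^2 n}{\log\log n}\right).$$

The lower bound (Theorem 1) holds for all algorithms and uses only $O(n^2)$ constraints. The upper bound (Theorem 3) comes from a randomized polynomial time algorithm that maintains a feasible spanning tree at all times. It implies that a deterministic algorithm with the same ratio exists, although we do not show that this algorithm is efficient.

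In Section 3 we turn to oblivious adversaries. There the optimal ratio for trees is $\Theta(\log n)$ (Theorem 4), so the bound suggested in [3] holds for the weaker adversary only. If some feasible graph has treewidth at most a known $k$, we show that $O(k^6n\log^5 n)$ edges suffice in expectation, with no dependence on the number of constraints (Theorem 5).

## 2 Adaptive Adversaries

### 2.1 The Lower Bound

**Theorem 1** *For the **Online Uniform Cost Network Construction** problem when the underlying graph is a **tree**, an adaptive adversary can use $O(n^2)$ constraints to force any algorithm to add $\Omega(n\log^2 n/\log\log n)$ edges on every run.*

*Proof* Let $L=\lceil\log n\rceil$, $M=\lfloor\sqrt n\rfloor$ and $h=\lfloor\log_L(\sqrt n/4)\rfloor$. Take a complete $L$-ary tree of depth $h$, and give each of its nodes $x$ a private set $C_x$ of $M$ vertices. Let $V_x$ be the union of these sets over $x$ and its descendants. This uses at most $2L^hM\le n/2$ vertices. The remaining vertices are **clients**.

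The adversary first presents $V$. It keeps a shrinking set $Q_v$ for each client $v$, initially $V_{\rm root}$, and presents $Q_v\cup\{v\}$ whenever $Q_v$ is set or changed. The algorithm must then have an edge from $v$ to some $q(v)\in Q_v$. We score a point whenever $q(v)$ is removed from $Q_v$. Different points correspond to different edges.

The internal nodes are processed from the top down. At node $x$, let $R_x$ be the set of clients with $Q_v=V_x$. Declare them active, and put $C=C_x$. The set of an active client will always consist of $C$ and the sets $V_y$ of at least two children $y$ of $x$. While $|C|>1$, the adversary does the following.

1. If some active $v$ has $q(v)\in V_y$ for a child $y$, it removes $V_y$ from $Q_v$. If only one child's set $V_{y'}$ remains, it sets $Q_v=V_{y'}$ and deactivates $v$.
2. Otherwise, it finds the vertex of $C$ that equals $q(v)$ for the most active clients. It removes that vertex from $C$ and from the sets of all active clients.

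Call the last vertex of $C$ the **hub** of $x$. The set of each client that is still active is now replaced by one of the children's sets that it contains.

Every deactivated client has scored $L-1$ points at $x$. If fewer than half of the clients in $R_x$ are deactivated, step 2 scores at least $\sum_{i=2}^M |R_x|/(2i)$ points. In either case $x$ yields $\Omega(|R_x|\log n)$ points. At each depth the sets $R_x$ partition the clients, so the total is $\Omega(hn\log n)$, as required. Each client accounts for at most $n$ constraints.

It remains to exhibit a feasible tree. Choose an arbitrary hub in $C_x$ for each leaf $x$. Join the hub of every node to the rest of its set $C_x$ and to the hubs of its children. Every set $Q_v$ that was used is a subtree of this tree. Finally, join each client $v$ to a vertex of its last set $Q_v$, which lies in all of its earlier sets. $\square$

### 2.2 A Token Game

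For the upper bound we reduce to the following **token game**. At each step, the adversary either creates a token and shows a nonempty set $B\subseteq V$ for it, or replaces the set of an existing token by a nonempty proper subset. At most $2n$ tokens are created, so there are at most $2n^2$ steps. All sets shown must be subtrees of a common tree on $V$, which the player does not know. The player must keep each token on a vertex of its set, and pays for every **placement** of a token.

**Lemma 1** *Online Uniform Cost Network Construction with an underlying tree reduces in polynomial time to the token game. If $P$ placements are made, then $2P+O(n\log n)$ edges are added. The sets shown in the game depend only on the constraints.*

*Proof* A **joint** is a list of at least two disjoint nonempty sets, called **blocks**. We maintain a collection of joints, beginning with a single joint whose blocks are the $n$ singletons. When $S$ arrives, consider each joint $J$, with blocks $B_1,\dots,B_c$ numbered so that exactly $B_1,\dots,B_d$ meet $S$. If $d\ge2$, replace $J$ by

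$$J'=(B_1\cap S,\dots,B_d\cap S)\quad\text{and}\quad J''=(B_1\cup\dots\cup B_d,\ B_{d+1},\dots,B_c),$$

omitting $J''$ if $d=c$.

We claim that for every feasible tree $T$, all blocks are subtrees, exactly $c-1$ edges of $T$ run between different blocks of a joint with $c$ blocks, and these edge sets partition $T$. This holds initially. In an update, the union of the blocks of $J$ is a subtree, and so is its intersection with $S$. Hence exactly $d-1$ edges run between the subtrees $B_i\cap S$. These edges make $B_1\cup\dots\cup B_d$ a subtree. Since $T$ is acyclic, the other $c-d$ edges of $J$ run between different blocks of $J''$. This proves the claim. It also shows that $|S|-1=\sum(d-1)$, summed over the updated joints.

A **selection** consists of $c-1$ edges for each joint with $c$ blocks, forming a tree on those blocks. By induction, every selection is a feasible spanning tree. Indeed, a selection after an update is also a selection before it, so it is a spanning tree satisfying the earlier constraints. It has at least $\sum(d-1)=|S|-1$ edges inside $S$, so it satisfies $S$ as well.

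Give each block a token, with $B_i\cap S$ inheriting the token of $B_i$. A new token is needed only when a joint splits in two. There are never more than $n-1$ joints, so there are at most $2n$ tokens. Our selection joins the tokens of consecutive blocks in each list. A placement accounts for at most two new edges.

When a joint splits, we pull the smaller of the groups $B_1,\dots,B_d$ and $B_{d+1},\dots,B_c$ into a new list, close the gaps, and append the new block to the appropriate list. This creates at most $2\min(d,c-d)\le4\min(d-1,c-d)$ newly consecutive pairs. The numbers $c-1$ sum to $n-1$, and a split divides $c-1$ into $d-1$ and $c-d$. Each unit falls in the smaller part at most $\log n$ times, so all splits together cost $O(n\log n)$. $\square$

### 2.3 The Upper Bound

If the tree were known, the player would put each token on a centroid of its set. We instead choose at random among the vertices that might still be good separators.

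For distinct $u,v$, say that a vertex $z$ has been **bypassed** by step $t$ if there is a chain of sets shown by then, all avoiding $z$, in which the first contains $u$, the last contains $v$, and consecutive sets intersect. Let $I_t(u,v)$ be the set of vertices not yet bypassed.

**Lemma 2** *Let $T$ be a tree in which all sets shown are subtrees.*

*(a) $I_t(u,v)$ can only shrink with $t$, and it contains the $u$–$v$ path of $T$.*

*(b) If a set $B$ shown by step $t$ contains $u$ and $v$, then $I_t(u,v)\subseteq B$.*

*(c) If $w$ is an interior vertex of the $u$–$v$ path, then $I_t(u,v)=I_t(u,w)\cup I_t(w,v)$.*

*Proof* The union of a chain from $u$ to $v$ is a subtree, so it contains the path. This gives (a). For (b), use the chain consisting of $B$ alone. For (c), a chain from $u$ to $v$ can be cut at a set containing $w$, and chains from $u$ to $w$ and from $w$ to $v$ can be concatenated. $\square$

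Let $m_t(B,z)$ be the number of ordered pairs of distinct $u,v\in B$ with $z\in I_t(u,v)$. It is computable in polynomial time, and it can only decrease as $t$ grows or $B$ shrinks. Put $\lambda=\lfloor(\log n)^{1/60}\rfloor$. A token is placed only when it is created or when its vertex leaves its set.

---

**Algorithm 1** Placing a token with set $B$ at step $t$

1. If $|B|\le\log n$, choose any vertex of $B$ and stop.
2. Let the **scale** $s$ be the power of $\lambda$ with $s/\lambda<|B|\le s$. Write $Z(\delta)=\{z\in B: m_t(B,z)\ge\delta s^2\}$.
3. If $|Z(\lambda^{-12})|\ge\lambda^{-12}s$, call the placement **dense** and put $\delta=\lambda^{-12}$. Otherwise call it **sparse** and put $\delta=\lambda^{-3}$.
4. Choose $q$ uniformly at random from $Z=Z(\delta)$.

---

The set $Z$ is never empty. By Lemma 2(a), a centroid $z$ of $B$ has $m_t(B,z)\ge|B|^2/2\ge\lambda^{-3}s^2$.

Until Theorem 3, we fix a scale $s$ and a kind, dense or sparse, and consider only placements of that scale and kind. Note that $s>\log n\ge\lambda^{60}$.

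Consider a placement with data $t,B,Z,q$. It **ends** at the first step $t'$ at which the token's set $B'$ excludes $q$. Call it **wasted** if it ends and both

$$|B\setminus B'|\le\delta s/8\qquad\text{and}\qquad \bigl|\{z\in Z:m_{t'}(B,z)<\delta s^2\}\bigr|<|Z|/4. \tag{1}$$

By Lemma 2(b), only pairs meeting $B\setminus B'$ contribute to $m_{t'}(B,q)$. A wasted placement therefore satisfies

$$m_{t'}(B,q)\le\delta s^2/4. \tag{2}$$

**Lemma 3** *All but $O(n\log n)$ placements are wasted.*

*Proof* Fix a token. At most one of its placements never ends. The sets $B\setminus B'$ are disjoint subsets of a set of size at most $s$, so at most $8/\delta=O(\log n)$ placements violate the first condition in (1). The successive sets $Z$ are nested and nonempty. A violation of the second condition makes the next one smaller by at least a quarter, and this can happen $O(\log n)$ times. $\square$

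In a wasted placement, $q$ is discredited before most of $Z$. If the order in which vertices are discredited were fixed, this would happen less than half of the time. The adversary chooses that order after seeing $q$, but we show that the part of its choice that matters has a short description.

A **predictor** is a function that takes the history up to the moment just before $q$ is drawn and outputs a set $F\subseteq Z$ with $|F|\le|Z|/2$. It **hits** the placement if $q\in F$. To build predictors we use the following result.

**Theorem 2** (Alon and Schieber [2]; see also Chazelle [6]) *Every tree on $N$ vertices has a set of $O(N\log\log(N+3))$ vertex pairs, called links, such that every path in the tree is a concatenation of at most six paths, the two ends of each forming a link.*

**Lemma 4** *There is a fixed family of $2^{O(n\log n)}$ predictors such that, for every complete play of the game, some member hits at least $4/5$ of the wasted placements.*

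*Proof* Put $p=\lambda/(\delta^2s)$, so that $1/s\le p\le1$. Put $b=s$ in the dense case and $b=s/\lambda^8$ in the sparse case. Fix a complete play and a tree $T$ for it. We describe an advice string, and then the predictor that it defines.

*The advice.* The advice specifies $T$ and a set $\Lambda\subseteq V$ with $|\Lambda|\le4pn$, to be chosen below. This takes $O(n\log n)$ bits. Take the smallest subtree of $T$ containing $\Lambda$, and suppress its degree-two vertices outside $\Lambda$. At most $2|\Lambda|$ vertices remain. Applying Theorem 2 to this tree by a fixed rule gives $O(pn\log\log n)\le\lambda pn$ links. By Lemma 2(c), for distinct $u,v\in\Lambda$ the set $I_\tau(u,v)$ is, at every step $\tau$, the union of the sets $I_\tau(e)$ over the at most six links $e$ of that pair.

For a link $e$, let $A_e$ be the value of $I_\tau(e)$ at the first step when its size is at most $b$. If there is no such step, the link is not used. The **exit time** of $z\in A_e$ is the step at which it leaves $I_\tau(e)$, or $\infty$ if it never does. The advice assigns a **forecast** to each element of $A_e$, in a fixed order of $V$. It does not name the elements themselves.

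- In the sparse case, the forecast is the exit time. There are at most $\lambda^8n/s$ links, so this takes $O((\lambda^8n/s)\,b\log n)=O(n\log n)$ bits.
- In the dense case, sort $A_e$ by exit time and cut it into at most $\lambda^{25}$ consecutive groups of size at most $1/p=s/\lambda^{25}$. The forecast of an element is the earliest exit time in its group. We record a group number for each element and a time for each group. There are at most $\lambda^{26}n/s$ links, so the number of bits is
$$O\bigl((\lambda^{26}n/s)(s\log\lambda+\lambda^{25}\log n)\bigr)=O(n\log n).$$

*The predictor.* At a placement with data $t,B,Z$, call an ordered pair of distinct $u,v\in B$ **short** if $|I_t(u,v)|\le b$. In the dense case all pairs are short, by Lemma 2(b). If $u,v\in\Lambda$ form a short pair, each of its links $e$ has $|I_t(e)|\le b$. Thus $A_e$ is already determined by the history, and its forecasts can be decoded.

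For such a pair and $\tau\ge t$, let $\tilde I_\tau(u,v)$ consist of the vertices whose forecast exceeds $\tau$ in at least one of its links. Then $\tilde I_\tau(u,v)\subseteq I_\tau(u,v)$. In the sparse case the two sets are equal. In the dense case they differ in at most $6/p$ vertices, because each link has at most one group containing both an exit time at most $\tau$ and one greater than $\tau$.

Define

$$\tilde m_\tau(z)=p^{-2}\,\bigl|\{\text{short pairs }(u,v)\in\Lambda^2: z\in\tilde I_\tau(u,v)\}\bigr|,$$

which is nonincreasing in $\tau$. Let $d(z)$ be the first $\tau\ge t$ with $\tilde m_\tau(z)\le\delta s^2/2$, or $\infty$ if there is none. The predictor outputs

$$F=\bigl\{z\in Z: |\{z'\in Z:d(z')\le d(z)\}|\le|Z|/2\bigr\}.$$

Considering a member of $F$ with the largest $d(z)$ shows that $|F|\le|Z|/2$. On a history for which the advice cannot be decoded, the predictor outputs $\emptyset$. Our family has one predictor for each string of the required length.

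*When it hits.* A wasted placement ending at step $t'$ is hit if the following two conditions hold.

(i) $\tilde m_{t'}(q)\le\delta s^2/2$.

(ii) At most $|Z|/4$ vertices $z\in Z$ have both $m_{t'}(B,z)\ge\delta s^2$ and $\tilde m_{t'}(z)\le\delta s^2/2$.

Indeed, (i) says that $d(q)\le t'$. By (ii) and (1), fewer than half of the vertices $z\in Z$ have $d(z)\le t'$.

*Choosing $\Lambda$.* With the play fixed, put each vertex in $\Lambda$ independently with probability $p$. The definitions above make sense for any $\Lambda$; its size affects only the length of the advice. For any fixed set $\mathcal Q$ of ordered pairs of distinct vertices of $B$, the estimate $p^{-2}|\mathcal Q\cap\Lambda^2|$ has mean $|\mathcal Q|$. Only pairs that share a vertex are correlated, so its variance is at most

$$4s^3/p+2s^2/p^2\le6\delta^2s^4/\lambda.$$

By Chebyshev's inequality,

$$\Pr\Bigl[\,\bigl|p^{-2}|\mathcal Q\cap\Lambda^2|-|\mathcal Q|\bigr|>\delta s^2/8\,\Bigr]=O(1/\lambda). \tag{3}$$

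Fix a wasted placement. Since $\tilde I_{t'}\subseteq I_{t'}$, (2) and (3) show that (i) fails with probability $O(1/\lambda)$. We next show that the expected number of vertices counted in (ii) is $O(|Z|/\lambda)$.

In the sparse case, the test in step 3 of Algorithm 1 gives

$$\sum_{u\ne v\in B}|I_t(u,v)|=\sum_{z\in B}m_t(B,z)\le2\lambda^{-12}s^3.$$

Hence at most $2\lambda^{-4}s^2\le\delta s^2/8$ pairs are not short. If $m_{t'}(B,z)\ge\delta s^2$, then $\tilde m_{t'}(z)$ is the estimate for a fixed set of at least $7\delta s^2/8$ pairs. By (3), it is at most $\delta s^2/2$ with probability $O(1/\lambda)$.

In the dense case, let $\hat m(z)$ be the estimate for the set of pairs counted by $m_{t'}(B,z)$. By (3), the expected number of $z\in Z$ with $\hat m(z)<m_{t'}(B,z)-\delta s^2/8$ is $O(|Z|/\lambda)$. Any other vertex counted in (ii) has $\hat m(z)-\tilde m_{t'}(z)>\delta s^2/4$. These differences are nonnegative. Each sampled pair loses at most $6/p$ vertices, so their sum has expectation at most $6s^2/p$. The expected number of differences exceeding $\delta s^2/4$ is therefore at most

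$$\frac{24}{p\delta}=\frac{24\delta s}{\lambda}\le\frac{24|Z|}{\lambda}.$$

By Markov's inequality, (ii) fails with probability $O(1/\lambda)$ in both cases. So for large $n$, each wasted placement is missed with probability at most $1/20$. With probability at least $3/4$, at most a fifth of them are missed. Also $|\Lambda|\le4pn$ with probability at least $3/4$. Some $\Lambda$ has both properties. $\square$

**Theorem 3** *For the **Online Uniform Cost Network Construction** problem when the underlying graph is a **tree**, there is a randomized polynomial time algorithm that adds $O(n\log^2 n/\log\log n)$ edges against any adaptive adversary, both in expectation and with probability at least $1-n^{-2}$. If running time is unrestricted, a deterministic algorithm achieves the same bound.*

*Proof* Fix a scale and a kind. Let $P$ be the number of such placements and $\mathcal A$ the family from Lemma 4. Given the past, a fixed predictor hits each placement with probability at most $1/2$. If $K$ is its total number of hits, it follows that $\mathbb E[2^K(2/3)^P]\le1$. By Markov's inequality and a union bound, with probability at least $1-n^{-3}$ every predictor in $\mathcal A$ has

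$$K\le P\log(3/2)+\log|\mathcal A|+3\log n\le0.6P+O(n\log n).$$

By Lemmas 3 and 4, some predictor has $K\ge0.8P-O(n\log n)$. Hence $P=O(n\log n)$.

There are two kinds and $O(\log n/\log\log n)$ scales. Sets of size at most $\log n$ account for at most $\log n$ further placements per token. So with probability at least $1-n^{-2}$ there are $O(n\log^2n/\log\log n)$ placements in all. There are never more than $2n^2$, so the bound also holds in expectation. Lemma 1 converts it into a bound on edges.

For the last claim we argue as in Ben-David et al. [4]. The token game is finite and has perfect information. Either the player can always stay within our bound, or the adversary can always force it to be exceeded. Algorithm 1 rules out the second possibility. $\square$

## 3 Oblivious Adversaries

### 3.1 Trees

**Theorem 4** *Against an oblivious adversary, the optimal expected competitive ratio for the **Online Uniform Cost Network Construction** problem when the underlying graph is a **tree** is $\Theta(\log n)$. The upper bound is achieved in polynomial time.*

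*Proof* The *lower bound* was noted for stars in [3], and we include an argument for completeness. Choose a set $C_0$ of size $2^h\in(n/4,n/2]$, and let $C_i$ be a uniformly random half of $C_{i-1}$. Present $V$, and then, for $i=0,\dots,h$, present $C_i\cup\{v\}$ for every $v\notin C_0$. After phase $i-1$, each such $v$ has a neighbor in $C_{i-1}$, which falls outside $C_i$ with probability $1/2$. This forces $\Omega(n\log n)$ edges in expectation, while the star centered at the vertex of $C_h$ is feasible.

For the *upper bound*, order $V$ uniformly at random and keep each token on the first vertex of its set. By Lemma 1, the sets $B_0\supset B_1\supset\cdots$ of a token do not depend on the order. Its expected number of placements is thus

$$1+\sum_{i\ge1}\frac{|B_{i-1}|-|B_i|}{|B_{i-1}|}\le1+\ln n.$$

Lemma 1 now gives $O(n\log n)$ edges in expectation. $\square$

### 3.2 Graphs of Bounded Treewidth

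Now suppose that some feasible graph $H$ has treewidth at most $k$, where $1\le k<n$ is known. Lemma 1 no longer applies, so we learn separators directly.

For $X\subseteq V$, the **classes** of $X$ are the components of the hypergraph on $V\setminus X$ formed by the constraints so far that avoid $X$. Each class is connected in $H-X$. If $Y\subseteq X$, each class of $X$ lies in a class of $Y$.

**Lemma 5** *There is a number $\gamma=O(k^3\log^2n)$, $\gamma\ge1$, with the following property. Let $s\ge1$, and let $W\subseteq V$ be a set that may grow from round to round. Against an oblivious adversary, there is a randomized procedure that fails with probability at most $n^{-3}$ and otherwise maintains a growing set $X$ with $|X|\le\gamma|W|/s$, such that after each round every class of $X$ contains at most $s$ vertices of $W$.*

*Proof* Let $\mathcal Y$ be the family of sets of at most $k+1$ vertices, and let $N=|\mathcal Y|$. Give each member weight $1/(8N)$, and write $w(\cdot)$ for the total weight of a family. Put $A=\lceil8\ln(n^5(N+1))\rceil=O(k\log n)$. Start with $X=\emptyset$.

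While some class of $X$ contains more than $s$ vertices of $W$, let $U$ be the set of those vertices, and put

$$\mathcal F=\{Y\in\mathcal Y:\text{every class of }Y\text{ contains at most }3|U|/4\text{ vertices of }U\}.$$

If $w(\mathcal F)\ge1$, fail. Otherwise draw $A$ members of $\mathcal F$ independently in proportion to their weights, add their vertices to $X$, and double all weights in $\mathcal F$.

We first bound the number of iterations. Root a tree decomposition of $H$ of width at most $k$, and assign each vertex of $W$ to one node whose bag contains it. Repeatedly mark a deepest node whose remaining subtree has more than $s/2$ assigned vertices, and discard that subtree. Then also mark all lowest common ancestors of marked nodes. At most $4|W|/s$ nodes are marked. Each component of unmarked nodes has at most $s/2$ assigned vertices and at most two marked neighbors.

We claim that $\mathcal F$ always contains a marked bag. Take a node whose removal leaves at most $|U|/2$ vertices of $U$ assigned to each component. If it is marked, its bag belongs to $\mathcal F$. Otherwise, at least half of $U$ is assigned outside its unmarked component. Then one marked neighbor of that component, together with everything beyond it, holds between a quarter and a half of $U$. The bag of that neighbor belongs to $\mathcal F$.

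Each iteration therefore doubles the weight of a marked bag whose weight is below 1. There are $O((|W|/s)\log N)$ iterations, each adding at most $(k+1)A$ vertices. This gives the bound on $|X|$.

We now bound the probability of failure. Let $\mathcal G_t(u,v)$ be the family of those $Y\in\mathcal Y$ that have no class containing both $u$ and $v$ in round $t$. These families shrink with $t$, so at most $n^2(N+1)$ distinct ones occur. They are fixed in advance because the adversary is oblivious.

Fix one such family $\mathcal G$. An iteration raises $w(\mathcal G)$ by $w(\mathcal G\cap\mathcal F)$. Since $w(\mathcal F)<1$, it draws no member of $\mathcal G$ with probability at most $e^{-Aw(\mathcal G\cap\mathcal F)}$. Thus $e^{Aw(\mathcal G)}$, multiplied by the indicator that no member has been drawn, is a nonnegative supermartingale. Initially $w(\mathcal G)\le1/8$, so the probability that it reaches $1/4$ with no member drawn is at most $e^{-A/8}$.

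Suppose the procedure fails in round $t$. Each member of $\mathcal F$ belongs to $\mathcal G_t(u,v)$ for at least a quarter of the pairs in $U\times U$. Hence some such pair has $w(\mathcal G_t(u,v))\ge1/4$. No member of this family has been drawn, because $u$ and $v$ share a class of $X$. A union bound over the families completes the proof. $\square$

**Theorem 5** *Suppose the adversary is oblivious and some feasible graph has **treewidth** at most a known $k$. There is a randomized online algorithm that adds $O(k^6n\log^5n)$ edges in expectation and takes time $n^{O(k)}$ per round. If every vertex lies in some constraint of size at least two, its expected competitive ratio for uniform costs is $O(k^6\log^5n)$.*

*Proof* Put $X_0=V$, and choose $J=O(\log n)$ with $2^J>2\gamma n$. For $j=1,\dots,J$, run two copies of Lemma 5. The first has $W=V$ and $s=2^j$, and the second has $W=X_{j-1}$ and $s=4\gamma$. Let $X_j$ be the union of their outputs. In each round we update these sets in increasing order of $j$. If a copy fails, we add all edges, which contributes $O(1)$ to the expected cost.

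In the absence of failure, each class of $X_j$ has at most $2^j$ vertices, at most $4\gamma$ of which lie in $X_{j-1}$. Moreover,

$$|X_j|\le\gamma n/2^j+|X_{j-1}|/4.$$

By induction $|X_j|\le2\gamma n/2^j$, and in particular $X_J=\emptyset$.

To satisfy the current constraint $S$, take the least $j$ with $S\cap X_j=\emptyset$. Choose $x\in S\cap X_{j-1}$ and join it to every other vertex of $S$.

Call a pair $(x,v)$ **live at level $j$** after a round if $x\in X_{j-1}$ and $x,v$ share a class of $X_j$. Every edge that we add comes from a live pair. At most $4\gamma n$ pairs are live at level $j$ at the end. A live pair stays live unless a vertex of its class is added to $X_j$, and each such vertex accounts for at most $4\gamma2^j$ pairs. So the number of pairs ever live at level $j$ is at most

$$4\gamma n+4\gamma2^j|X_j|=O(\gamma^2n).$$

Summing over the levels gives $O(\gamma^2n\log n)=O(k^6n\log^5n)$ edges.

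For the running time, we may discard any constraint that the edges already added satisfy, for the purpose of computing the classes of the sets $X_j$ and of the outputs of Lemma 5. At most $n^2$ constraints are then stored. The classes of the members of $\mathcal Y$ are still updated with every constraint, in time $n^{O(k)}$ per round, so the families $\mathcal G_t(u,v)$ remain fixed in advance. It is still true that each class of $X$ lies in a class of $Y$ whenever $Y\in\mathcal Y$ and $Y\subseteq X$, so the analysis is unchanged.

Finally, if every vertex lies in a constraint of size at least two, then $\mathrm{OPT}\ge n/2$. $\square$

## 4 Discussion and Open Problems

Theorems 1, 3 and 4 determine the uniform cost competitive ratio for trees against both adversaries. We have not optimized the constants in Algorithm 1, which are very large, or the exponents in Theorem 5.

Several questions remain. We do not know a deterministic polynomial time algorithm that matches Theorem 3. The trees in Theorem 1 have vertices of large degree, and it would be interesting to know whether bounded degree brings the adaptive ratio down to $O(\log n)$. Finally, the proof of Theorem 5 enumerates small separators and gives nothing useful for planar graphs. Do planar graphs admit a polylogarithmic ratio against an oblivious adversary, independently of the number of constraints?
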